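\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\lca}{lca}
\DeclareMathOperator{\rmld}{rmld}
\DeclareMathOperator{\In}{Int}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\outdeg}{outdeg}

\title{Reciprocal ML-Degrees of Brownian Motion Tree Models\\
by Separation of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Boege, Coons, Eur, Maraj and
R\"ottger for the reciprocal maximum likelihood degree of the Brownian
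motion model on a rooted tree without vertices of degree two. A rational
change of coordinates splits the critical equations into independent
systems, one for each internal vertex, and B\'ezout's theorem counts the
solutions of each system.
\end{abstract}

\section{Introduction}

Fix a tree $T$ with leaves $0,1,\dots,n$ in which no vertex has degree two,
and take the leaf $0$ as its root. Write $V$ for the set of non-root
vertices, $\In(T)\subset V$ for the set of internal vertices, and $\rho$ for
the only child of the root. An internal vertex $v$ has a set $\ch(v)$ of
children, of size $\outdeg(v)\ge 2$. The lowest common ancestor of non-root
leaves $i$ and $j$ is written $\lca(i,j)$, with $\lca(i,i)=i$.

The \emph{Brownian motion tree model} $\Mcal_T$, which goes back to
Felsenstein \cite{F1973}, consists of the centered Gaussian distributions
whose covariance matrix lies in the linear space
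\[
\Lcal_T=\{\Sigma\in\mathbb{S}^n \mid \sigma_{ij}
\text{ depends only on } \lca(i,j)\}.
\]
Here $\mathbb{S}^n$ is the space of symmetric $n\times n$ matrices, which we
take over $\CC$ when counting critical points. Given a sample covariance
matrix $S$, reciprocal (or dual) maximum likelihood estimation maximizes
\[
\ell_S^{\vee}(\Sigma)=\log\det(\Sigma)-\trace(S^{-1}\Sigma)
\]
over the model. The statistical background is explained in
\cite[Section 3]{STZ}.

\begin{dfn}
The \emph{reciprocal ML-degree} $\rmld(\Mcal_T)$ counts, with multiplicity,
the critical points of $\ell_S^\vee$ on the set of invertible complex
matrices in $\Lcal_T$, where $S$ is generic.
\end{dfn}

Sturmfels, Timme and Zwiernik \cite[Section 7]{STZ} showed that this number
is one for binary trees. Our aim is an elementary proof of the general
formula, which is due to Boege, Coons, Eur, Maraj and R\"ottger.

\begin{thm}[{\cite[Theorem 1.3]{BCEMR}}]\label{thm:main}
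For every tree $T$ as above,
\[
\rmld(\Mcal_T)=\prod_{v\in\In(T)}\bigl(2^{\outdeg(v)}-\outdeg(v)-1\bigr).
\]
\end{thm}

The proof in \cite{BCEMR} passes to a discrete model through the toric
description of the inverse variety $\Lcal_T^{-1}$ \cite{SUZ}. It reduces to
star trees using the multiplicativity of ML-degrees under toric fiber
products \cite{AKK}. For stars it combines the generators and the degree of
the toric ideal of the second hypersimplex \cite{DST} with a combinatorial
analysis of $\Lcal_T^{-1}\cap\Lcal_T^\perp$. None of this is needed below.
We use only the formula for the determinant of a rank-one update, a
dimension count, and B\'ezout's theorem.

The argument has two steps. In Section~\ref{s:separation} we choose
coordinates in which $\ell_S^\vee$ is a sum of functions of disjoint sets of
variables, which accounts for the product. In Section~\ref{s:vertex} we turn
the critical equations at a vertex with $d$ children into $d$ quadrics in
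$d$ unknowns. These have $2^d$ solutions, of which exactly $d+1$ must be
discarded, namely the origin and the standard basis vectors.

The coordinates themselves are classical. They come from Felsenstein's
pruning algorithm \cite{F1973}, and the matrix recursion in
Lemma~\ref{lem:det} is the one that Ho and An\'e \cite{HA} use to evaluate
likelihoods. The observation made here is that they separate the variables of
the reciprocal likelihood. Removing extraneous solutions from a B\'ezout
count is also a familiar method, which Coons, Cox, Maraj and Nometa
\cite{CCMN} applied to the ordinary ML-degree of star trees. The star case
of Theorem~\ref{thm:main} appears in another form in \cite{CMS}, as the
ML-degree of the spanning tree model of a cycle.

\section{Separation of Variables}\label{s:separation}

In this section we decouple the critical equations. For $v\in V$, let
$e_v\in\{0,1\}^n$ be the indicator vector of the leaves that descend from
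$v$, where a vertex counts as its own descendant. As in
\cite[Section 2]{STZ}, put
\[
\Sigma(\theta)=\sum_{v\in V}\theta_v\,e_ve_v^{\top}
\qquad\text{for }\theta\in\CC^V.
\]
The $(i,j)$ entry of this matrix is the sum of the $\theta_v$ along the path
from $\rho$ to $\lca(i,j)$. Since $T$ has no vertex of degree two, every
vertex in $V$ is of the form $\lca(i,j)$. Hence
$\theta\mapsto\Sigma(\theta)$ is a linear isomorphism $\CC^V\to\Lcal_T$, and
\begin{equation}\label{eq:likelihood}
\ell_S^\vee=\log\det\Sigma(\theta)-\sum_{v\in V}u_v\theta_v,
\qquad\text{where } u_v=e_v^{\top}S^{-1}e_v .
\end{equation}
The matrices $e_ve_v^\top$ are linearly independent, so the linear map
$S^{-1}\mapsto u$ is onto $\CC^V$. A generic $S$ therefore gives a
generic $u$.

We now introduce new coordinates $c=(c_v)_{v\in V}$. For $v\in\In(T)$
abbreviate
\[
s_v=\sum_{w\in\ch(v)}c_w ,
\]
and let $U\subset\CC^V$ be the set on which all $c_v$ and all $s_v$ are
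nonzero. For $c\in U$ define
\begin{equation}\label{eq:coordinates}
\theta_i=\frac1{c_i}\quad\text{for } i=1,\dots,n,
\qquad
\theta_v=\frac1{c_v}-\frac1{s_v}\quad\text{for } v\in\In(T).
\end{equation}
One recovers $c$ from $\theta$ by working from the leaves toward the root,
using $c_i=1/\theta_i$ and $c_v=(\theta_v+1/s_v)^{-1}$. Thus
\eqref{eq:coordinates} is an isomorphism from $U$ onto the nonempty Zariski
open set $U'\subset\CC^V$ on which this recursion never divides by zero.

\begin{thm}\label{thm:separation}
For generic $u$, the substitution \eqref{eq:coordinates} identifies the
critical points of \eqref{eq:likelihood}, together with their
multiplicities, with the solutions $c\in U$ of
\begin{equation}\label{eq:separated}
c_\rho=u_\rho,
\qquad
\frac{c_w-u_w}{c_w^2}=\frac{s_v-u_v}{s_v^2}
\quad\text{for } v\in\In(T) \text{ and } w\in\ch(v).
\end{equation}
\end{thm}

The proof rests on the following factorization of the determinant.

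\begin{lemma}\label{lem:det}
If $c\in U$ and $\theta$ is given by \eqref{eq:coordinates}, then
\[
\det\Sigma(\theta)=\frac{\prod_{v\in\In(T)}s_v}{\prod_{v\in V}c_v}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma_v$ be the sum of $\theta_we_we_w^\top$ over all descendants $w$
of $v$, restricted to the rows and columns of the leaves descending from
$v$. Write $\one$ for an all-ones vector. We show by induction from the
leaves that $\Sigma_v$ is invertible and $\one^\top\Sigma_v^{-1}\one=c_v$.
At a leaf $i$ this holds because $\Sigma_i=(1/c_i)$.

At an internal vertex $v$ we have $\Sigma_v=B+\theta_v\one\one^\top$, where
$B$ is block diagonal with blocks $\Sigma_w$ for $w\in\ch(v)$. By induction,
$B$ is invertible and $\one^\top B^{-1}\one=s_v$. Moreover
$1+\theta_vs_v=s_v/c_v$ by \eqref{eq:coordinates}. Therefore
\begin{equation}\label{eq:recursion}
\det\Sigma_v=(1+\theta_v\one^\top B^{-1}\one)\det B
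=\frac{s_v}{c_v}\prod_{w\in\ch(v)}\det\Sigma_w\neq0 .
\end{equation}
We also have $\Sigma_vB^{-1}\one=(s_v/c_v)\one$, so
$\one^\top\Sigma_v^{-1}\one=(c_v/s_v)\one^\top B^{-1}\one=c_v$. This
completes the induction. Since $\Sigma(\theta)=\Sigma_\rho$, applying
\eqref{eq:recursion} at every internal vertex gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
We first check that the critical points lie in $U'$, by a dimension count
like the one in \cite[Lemma 2.5]{BCEMR}. The gradient
$\Phi=\nabla\log\det\Sigma(\theta)$ is a regular map on
$D=\{\theta\mid\det\Sigma(\theta)\ne0\}$, and $\theta\in D$ is critical
exactly when $\Phi(\theta)=u$. The set $D\setminus U'$ has dimension less
than $|V|$, so its image under $\Phi$ misses a generic $u\in\CC^V$.

By Lemma~\ref{lem:det} we have $U'\subset D$. An isomorphism preserves
critical points and their multiplicities, so we may compute on $U$. Put
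$h_v(x)=\log x+u_v/x$, where the branch of the logarithm has no effect on
derivatives. Inserting \eqref{eq:coordinates} and Lemma~\ref{lem:det} into
\eqref{eq:likelihood} yields
\[
\ell_S^\vee=\sum_{v\in\In(T)}h_v(s_v)-\sum_{v\in V}h_v(c_v)
=-h_\rho(c_\rho)+\sum_{v\in\In(T)}
\Bigl(h_v(s_v)-\sum_{w\in\ch(v)}h_w(c_w)\Bigr).
\]
The summand indexed by $v$ on the right involves only the variables $c_w$
with $w\in\ch(v)$. Hence the critical equations are $h_\rho'(c_\rho)=0$ and
$h_w'(c_w)=h_v'(s_v)$ for $w\in\ch(v)$. As $h_v'(x)=(x-u_v)/x^2$, these are
the equations \eqref{eq:separated}.
\end{proof}

\begin{exa}
The tree in \cite[Figure 1]{BCEMR} has $\rho=7$, $\ch(7)=\{1,2,6\}$ and
$\ch(6)=\{3,4,5\}$. Here
\[
\det\Sigma=\frac{1}{c_7}\cdot\frac{c_1+c_2+c_6}{c_1c_2c_6}
\cdot\frac{c_3+c_4+c_5}{c_3c_4c_5},
\]
and \eqref{eq:separated} consists of the equation $c_7=u_7$, a system in
$c_1,c_2,c_6$, and a system in $c_3,c_4,c_5$. We will see that for generic
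data each of the two systems has $4$ solutions, which gives $16$ critical
points.
\end{exa}

\section{The Equations at One Vertex}\label{s:vertex}

It remains to count the solutions of the part of \eqref{eq:separated} that
belongs to a single internal vertex with $d$ children.

\begin{thm}\label{thm:vertex}
Let $d\ge2$, and let $a_0,\dots,a_d$ be nonzero complex numbers such that,
for all choices of signs,
\[
\textup{(i)}\ \ a_0\pm a_1\pm\dots\pm a_d\ne0
\qquad\text{and}\qquad
\textup{(ii)}\ \ \sqrt{a_0}\pm\sqrt{a_1}\pm\dots\pm\sqrt{a_d}\ne0 .
\]
Let $x_1,\dots,x_d$ be unknowns and write $x_0=x_1+\dots+x_d$. Then the
system
\begin{equation}\label{eq:vertex}
\frac{x_i-a_i}{x_i^2}=\frac{x_0-a_0}{x_0^2}\qquad(i=1,\dots,d)
\end{equation}
has $2^d-d-1$ solutions with $x_0x_1\cdots x_d\neq0$, counted with
multiplicity.
\end{thm}

The hypotheses hold for generic $a$. For (ii), note that the product of all
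the sums $\pm\sqrt{a_0}\pm\dots\pm\sqrt{a_d}$ is a nonzero polynomial in
$a_0,\dots,a_d$.

We use B\'ezout's theorem in the following form
\cite[Chapter 3, \S5]{CLO}. If $d$ quadratic polynomials in $d$ variables
have degree-two parts whose only common zero is the origin, then the
polynomials have exactly $2^d$ common zeros in $\CC^d$, counted with
multiplicity.

\begin{proof}[Proof of Theorem~\ref{thm:vertex}]
Introduce an unknown $z$ for the common value of the fractions in
\eqref{eq:vertex}. The system becomes
\[
x_i-zx_i^2=a_i\qquad(i=0,\dots,d).
\]
These equations already force $x_i\ne0$, because $a_i\neq0$. They also force
$z\ne0$, since otherwise $a_0=a_1+\dots+a_d$, contrary to (i). On the set
$z\neq0$ the substitution $y_i=zx_i$ is invertible. So our solutions
correspond, with multiplicities, to the solutions $(y_1,\dots,y_d,z)$ with
$z\ne0$ of
\begin{equation}\label{eq:quadrics}
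y_i-y_i^2=a_iz\qquad(i=0,\dots,d),
\qquad\text{where } y_0=y_1+\dots+y_d .
\end{equation}

We first count all solutions of \eqref{eq:quadrics}. Eliminating
$z=(y_0-y_0^2)/a_0$ leaves the $d$ quadrics
$a_0(y_i-y_i^2)=a_i(y_0-y_0^2)$ in $y_1,\dots,y_d$. A common zero of their
degree-two parts satisfies $\sqrt{a_0}\,y_i=\pm\sqrt{a_i}\,y_0$ for
$i=1,\dots,d$. Summing over $i$ and using (ii) gives $y_0=0$, and then every
$y_i$ is zero. By B\'ezout's theorem, \eqref{eq:quadrics} has $2^d$
solutions counted with multiplicity.

Next we count the solutions with $z=0$. For these, each of $y_1,\dots,y_d$
and also their sum lies in $\{0,1\}$. Thus $(y_1,\dots,y_d)$ is the origin
or a standard basis vector, which gives $d+1$ solutions. At any of them, put
$\varepsilon_i=1-2y_i\in\{1,-1\}$. A vector $(\eta_1,\dots,\eta_d,\zeta)$ in
the kernel of the Jacobian of \eqref{eq:quadrics} satisfies
\[
\eta_i=\varepsilon_ia_i\zeta\quad(i=1,\dots,d)
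\qquad\text{and}\qquad
\eta_1+\dots+\eta_d=\varepsilon_0a_0\zeta .
\]
By (i) this forces $\zeta=0$, so the vector is zero. Hence each of the $d+1$
solutions has multiplicity one, and removing them leaves $2^d-d-1$.
\end{proof}

The product formula follows by putting the vertices together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:separation}, we must count the solutions of
\eqref{eq:separated} in $U$ for generic $u$. The set $V$ is the disjoint
union of $\{\rho\}$ and the sets $\ch(v)$ for $v\in\In(T)$. Each equation in
\eqref{eq:separated}, and each condition defining $U$, involves the unknowns
of only one of these blocks. The solution scheme is therefore the product of
those of the blocks, and the counts with multiplicity multiply.

The block $\{\rho\}$ has the single simple solution $c_\rho=u_\rho\neq0$.
The block $\ch(v)$ is the system \eqref{eq:vertex} with $d=\outdeg(v)$,
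$a_0=u_v$ and $(a_1,\dots,a_d)=(u_w)_{w\in\ch(v)}$. A generic $u$ satisfies
the hypotheses of Theorem~\ref{thm:vertex} at all internal vertices
simultaneously, so this block contributes the factor
$2^{\outdeg(v)}-\outdeg(v)-1$.
\end{proof}

\end{document}
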